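\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\VC}{\mathrm{VC}}

\title{Range-Free Bounds for Meta Learning:\\ Tight Rates and Frozen Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hellstr\"om and Durisi (2022) study meta learning with predictors $f_i\circ h$, where the task-specific heads come from a class of VC dimension $d$, and the shared representation comes from a class of Natarajan dimension $d_N$ whose range has $N$ elements.
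For $n$ samples from each of $T$ tasks, they state the rate $\sqrt{d_N\log N/(nT)+d/n}$.
We determine the cost of removing $N$ from such a bound.
Any range-free guarantee must depend on $D$, the largest VC dimension that the representation class has under one fixed head.
For $d\ge2$ and $T\ge D^{d/2}$, we show that the worst-case minimax excess risk is $\min\{1,\sqrt{D/(nT^{1/d})+d/n}\}$, up to a factor of order $(\log T)^{1/(2d)}$.
Thus, sharing a representation helps however large its range is, but $nT$ must be replaced by $nT^{1/d}$.
The proof shows that lookup tables are the hardest representation classes.
For learners that freeze the representation before seeing the new task, we prove a lower bound of order $\sqrt{d_N\log N/T}$ for every $n$, so the stated $nT$ rate fails for them.
We also characterize the representation classes for which frozen empirical risk minimization succeeds uniformly over head classes of bounded VC dimension.
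\end{abstract}

\section{Introduction}\label{sec:intro}

A meta learner uses data from earlier tasks to reduce the amount of data needed for a new one.
In representation learning, the tasks are linked by a common map $h\in\mathcal H$, and task $i$ is solved by composing $h$ with a head $f_i\in\cF$.
With $n$ samples from each of $T$ tasks, one hopes for an excess risk of order
\begin{equation}\label{eq:product}
\sqrt{\frac{\mathcal C(\cH)}{nT}+\frac{\mathcal C(\cF)}{n}},
\end{equation}
where $\mathcal C$ measures complexity.
This rate says that the cost of the representation is divided among the tasks.
We ask whether that remains true when the representation may take arbitrarily many values and nothing is assumed about the heads except their VC dimension.

\paragraph{Classical bounds for representation learning.}
Baxter~\cite{baxter} introduced the task environment model, along with a VC-type dimension for learning several tasks at once.
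For Lipschitz heads, Maurer et al.~\cite{maurer} gave bounds in terms of Gaussian complexity.
They also pointed out that a term of order $1/\sqrt T$ is to be expected when a learned representation is applied to a random new task.
Tripuraneni et al.~\cite{trip} obtained~\eqref{eq:product} under a task diversity condition.
For binary classification, Aliakbarpour et al.~\cite{ali} showed that the VC dimension of the composite class governs multitask learning, computed it for halfspaces over linear representations, and reduced improper meta learning to multitask learning.
Alon et al.~\cite{erm} analyzed empirical risk minimization (ERM) over finite families of hypothesis classes.

\paragraph{Information-theoretic bounds and the range of the representation.}
The conditional mutual information (CMI) framework~\cite{sz} has been adapted to meta learning in~\cite{reza,hd,wen}.
Our starting point is the work of Hellstr\"om and Durisi~\cite{hd}, who bound the evaluated CMI by counting the values that representations and heads can take on a supersample.
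This requires no Lipschitz condition.
Up to further logarithms, they arrive at~\eqref{eq:product} with $\mathcal C(\cF)=\VC(\cF)$ and $\mathcal C(\cH)=d_N\log N$, where $d_N$ is the Natarajan dimension of $\cH$ and $N$ is the size of its range.
The bound is therefore void for a class as simple as a table that assigns real vectors to finitely many instances.
In ordinary multiclass learning, the number of labels can be eliminated by passing to the DS dimension~\cite{brukhim,pabbaraju}.
It is natural to ask for the same improvement here.

\paragraph{Matrices of bounded VC dimension.}
Our answer involves binary matrices whose rows have small VC dimension.
Ben-David et al.~\cite{bes} and Alon, Moran, and Yehudayoff~\cite{amy} studied these matrices in connection with sign rank.
They produced many of them by deleting ones from a matrix that avoids certain all-one patterns.
In the other direction, \cite{amy} counted them using Haussler's packing bound~\cite{haussler} and short spanning paths~\cite{cw}.
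Our Theorem~\ref{thm:free} adapts these techniques.
To our knowledge, the reduction of general representation classes to this matrix problem is new.

\paragraph{Contributions.}
We measure $\cH$ by its fixed-head dimension $D$, which must be finite for any uniform guarantee to hold.
In Section~\ref{sec:dimension}, we prove that no class with fixed-head dimension $D$ is substantially harder than a lookup table with $D$ entries (Theorem~\ref{thm:reduction}), and we determine how hard such a table is (Theorem~\ref{thm:free}).
In Section~\ref{sec:minimax}, we deduce the minimax rate $\sqrt{D/(nT^{1/d})+d/n}$.
The lower bound applies to every learner, even when one representation is Bayes optimal for all tasks.
Section~\ref{sec:frozen} concerns learners that freeze the representation, as in~\cite{hd}.
Theorem~\ref{thm:frozen-lower} shows that for these learners, $d_N\log N$ cannot be reduced and cannot be divided by $n$.
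This contradicts one of the bounds in~\cite{hd}, and we identify the step that fails.
Theorem~\ref{thm:frozen} gives a necessary and sufficient condition on $\cH$ for frozen ERM to admit a range-free bound.

\section{Problem Setup and Notation}\label{sec:setup}

Let $\cX$ be an instance space, and let $\cV$ be a set whose elements we call \emph{codes}.
We are given nonempty classes of representations $\cH\subseteq\cV^{\cX}$ and heads $\cF\subseteq\{0,1\}^{\cV}$.
A task $\tau$ is a distribution on $\cX\times\{0,1\}$, and $L_\tau(w)$ denotes the error probability of a classifier $w$.
An environment is a distribution over tasks.
To avoid questions of measurability, we take $\cX$ and the support of the environment to be countable.
Define
\[
R_\tau(h)=\inf_{f\in\cF}L_\tau(f\circ h),\qquad R(h)=\E_\tau R_\tau(h),\qquad L^*=\inf_{h\in\cH}R(h).
\]

The meta learner observes $n$ independent samples from each of $T$ independent tasks and outputs an arbitrary object $U$.
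(The number of tasks is denoted $\hat n$ in~\cite{hd}.)
The base learner receives $U$ and $n$ samples from a new task $\tau$, and it outputs a classifier $W$.
The \emph{excess risk} is $\E L_\tau(W)-L^*$.
We write $\cE(n,T;\cH,\cF)$ for its minimax value, that is, the infimum over learners of the supremum over environments.
A learner is \emph{frozen} if $U\in\cH$ and $W\in\cF\circ U$.
It is a \emph{frozen ERM} if, in addition, both stages minimize the training loss, with ties broken arbitrarily.

The \emph{fixed-head dimension} of $\cH$ is
\[
D(\cH)=\sup_{g:\cV\to\{0,1\}}\VC(g\circ\cH).
\]
This is one of the uniform $\Psi$-dimensions of Ben-David et al.~\cite{bchl}.
For a range of size $N\ge2$, it lies between $d_N/2$ and a constant times $d_N\log N$.
The first bound follows by choosing $g$ at random, and the second from the multiclass Sauer lemma.

A range-free guarantee must depend on $D(\cH)$, since $\cF$ may consist of a single head.
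In particular, the usual multiclass dimensions do not suffice.
To see this, let $h_A(x)=(A,x)$ for finite $A\subset\mathbb N$.
Distinct members of this class disagree everywhere, so its Natarajan, DS, and graph dimensions are all one.
Yet the head $g(A,x)=1\{x\in A\}$ turns it into a class of infinite VC dimension.

Following~\cite{baxter,ali}, we let $V_T(\cH,\cF)$ be the VC dimension of the class of maps
\[
(i,x)\mapsto f_i(h(x)),\qquad h\in\cH,\quad f_1,\dots,f_T\in\cF,
\]
on $[T]\times\cX$, where $[T]=\{1,\dots,T\}$.
We denote by $V^*(T,D,d)$ and $\cE^*(n,T,D,d)$ the suprema of $V_T$ and $\cE$ over all pairs with $D(\cH)\le D$ and $\VC(\cF)\le d$.
The parameters $n,T,D,d$ are positive integers, and logarithms are natural unless marked otherwise.
The letters $c,C$ denote positive universal constants, and $C_d$ denotes a constant that depends only on $d$.
Their values may change from line to line.

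\section{Range-Free Bounds for Meta Learning}\label{sec:main}

In Section~\ref{sec:dimension}, we estimate $V^*$.
In Section~\ref{sec:minimax}, we translate the estimates into excess risk bounds.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Dimension Bounds}\label{sec:dimension}

Consider the \emph{lookup table} class $\cH=\cV^{[D]}$, whose Natarajan and fixed-head dimensions both equal $D$.
The predictions of $T$ heads on its $D$ instances form a $T\times D$ binary matrix.
We call a binary matrix \emph{admissible} if its set of rows has VC dimension at most $d$.
A set of entries $E\subseteq[T]\times[D]$ is \emph{free} if every assignment of bits to $E$ extends to an admissible matrix.
Let $z(T,D,d)$ be the size of a largest free set.
Our first theorem shows that this number controls all representation classes.

\begin{thm}[Reduction to lookup tables]\label{thm:reduction}
For all $T,D,d\ge1$,
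\begin{equation}\label{eq:reduction}
\max\{z(T,D,d),\,dT\}\le V^*(T,D,d)\le C\bigl(z(T,D,d)+dT+D\log(2D)\bigr).
\end{equation}
Moreover, for each $D$ and $d$, there are a countable set $\cV$ and a class $\cF$ with $\VC(\cF)\le d$ such that $V_T(\cV^{[D]},\cF)\ge z(T,D,d)$ for all $T$.
\end{thm}

The upper bound cannot be proved by counting representations, as there may be infinitely many even on one instance.
We instead divide the codes that a representation uses on a sample into frequent and rare ones.
Where the codes are rare, the representation nearly coincides with one of $C^D$ fixed maps.
Only $O(D)$ codes are frequent, and they behave like the entries of a table.

Next, we estimate the size of free sets.

\begin{thm}[Size of free sets]\label{thm:free}
Let $d\ge2$ and $z=z(T,D,d)$. For all $T$ and $D$,
\begin{align}
z&\le C\bigl(DT^{1-1/d}\log^{1/d}(eT)+dT\bigr),\label{eq:up1}\\
z&\le C_d\bigl(DT^{1-1/d}+T\log^{C_d}(eT)\bigr).\label{eq:up2}
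\end{align}
Conversely,
\begin{align}
z&\ge\tfrac14DT^{1-1/d}&&\text{if }T\ge D^{d/2},\label{eq:low1}\\
z&\ge\tfrac14DT^{1-1/(d-3)}&&\text{if }T\ge D\text{ and }d\ge4.\label{eq:low2}
\end{align}
\end{thm}

If $2\le d\le D\le T$, then $z\ge dT$, since any $d$ full columns are free.
Also, $z\ge z(D,D,2)\ge D^{3/2}/4$.
Throughout this range, \eqref{eq:reduction} therefore reads $z\le V^*\le Cz$: lookup tables are the hardest classes up to a universal constant.

\subsection{Minimax Excess Risk Bounds}\label{sec:minimax}

We pass from dimensions to risks through the following proposition.
It combines standard VC arguments, as used for multitask learning in~\cite{baxter,ali}, with the reduction from meta learning in~\cite{ali}.
We include a proof for completeness.

\begin{prop}\label{prop:risk}
For all $\cH$ and $\cF$, with $V_T=V_T(\cH,\cF)$,
\[
\frac1{16}\min\Bigl\{1,\sqrt{\frac{V_T}{nT}}\Bigr\}\le\cE(n,T;\cH,\cF)\le C\sqrt{\frac{V_T}{nT}}.
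\]
\end{prop}

The upper bound is attained by a learner that stores the meta-training data and refits the representation when the new task arrives.
In the environments used for the lower bound, a single $h\in\cH$ attains the Bayes risk on every task.
We can now state our main result.

\begin{cor}[Range-free minimax rate]\label{cor:main}
Let $d\ge2$ and $T\ge D^{d/2}$. Then,
\begin{equation}\label{eq:main}
c\min\Bigl\{1,\sqrt{\frac{D}{nT^{1/d}}+\frac dn}\Bigr\}
\le\cE^*(n,T,D,d)\le
C\sqrt{\frac{D\log^{1/d}(eT)}{nT^{1/d}}+\frac dn}.
\end{equation}
The upper bound holds whenever $T\ge\log^2D$.
If $D^{d/2}\le T\le D^{d-\eta}$ with $0<\eta\le d/2$, the logarithm can be omitted at the cost of a constant that depends on $d$ and $\eta$.
If $d\ge4$, the lower bound with $T^{1/(d-3)}$ in place of $T^{1/d}$ holds for all $T\ge D$.
\end{cor}

For example, take $d=2$ and $T=D$.
With $\mathcal C(\cH)=D$, the rate~\eqref{eq:product} would give excess risk $\epsilon$ from $O(1/\epsilon^2)$ samples per task.
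For small $\epsilon$, the correct number is $\Theta(\sqrt D/\epsilon^2)$.
More generally, for fixed $d$, the representation term falls to the level of the head term only after about $D^d$ tasks, whereas~\eqref{eq:product} predicts $D$ tasks.

For finite $N$, the count of predictions in the proof of~\cite[Cor.~4]{hd} gives $V_T\le C(d_N\log N+dT)$.
Hence, the refitting learner does attain the rate $\sqrt{d_N\log N/(nT)+d/n}$.
Corollary~\ref{cor:main} shows that, when $N$ is unbounded, $d_N\log N$ can be replaced by roughly $DT^{1-1/d}$, and in general by nothing smaller.

\section{Limits of Frozen Representations}\label{sec:frozen}

In~\cite[Sec.~4]{hd}, the base learner only chooses a head.
We now show that such learners depend more strongly on the range.

\subsection{Lower Bounds}\label{sec:frozen-lower}

\begin{thm}[Lower bounds for frozen learners]\label{thm:frozen-lower}
\leavevmode
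\begin{enumerate}
\item[(a)] For all integers $a,b\ge1$, there are classes with $d_N=D(\cH)=a$, $N=2^b+2b$, and $\VC(\cF)\le2$ such that, for all $n$ and $T$, every frozen learner has excess risk at least
\[
c\min\Bigl\{1,\sqrt{\frac{d_N\log N}{T}}\Bigr\}
\]
in some environment.
\item[(b)] For all integers $k>d\ge2$, there are classes with $|\cX|=k$ and $\VC(\cF)\le d$ for which the same conclusion holds with the bound $\frac cd\min\bigl\{1,\sqrt{\binom kd/T}\bigr\}$.
\end{enumerate}
\end{thm}

Take $a=1$ and $b=T$ in part (a).
Every frozen learner then has constant worst-case excess risk, while the refitting learner attains $O(1/\sqrt n)$.
So, for frozen learners, no bound in terms of $D$, $d$, $n$, and $T$ tends to zero.

Part (a) also bears on the two inequalities in~\cite[Cor.~4]{hd}.
The expected meta-training loss of a frozen ERM is at most $L^*$, so its average generalization gap is at least its excess risk.
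The term $\sqrt{d_N\log N/T}$ in the two-step inequality is therefore necessary.
The one-step inequality tends to zero as $n\to\infty$ with $T$ fixed, and so it is false as stated.
This agrees with the observation of~\cite{maurer} recalled in Section~\ref{sec:intro}.
The proof in~\cite{hd} bounds the sum of the informations about the membership pairs $(\hat S_i,S^i_j)$ by the information about all of them jointly.
That step requires independence, but the $n$ pairs with a given $i$ share the task membership bit $\hat S_i$.
The samplewise bounds in~\cite[Thms.~1 and~2]{hd} do not use this step.

\subsection{A Characterization for Empirical Risk Minimization}\label{sec:frozen-char}

In the construction for part (a), one instance can receive many codes while many other instances keep fixed, distinct codes.
For ERM, this turns out to be the only obstruction besides an infinite fixed-head dimension.
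An \emph{$s$-fan} consists of instances $x_0,\dots,x_s$ and representations $h_1,\dots,h_s\in\cH$ such that
\begin{enumerate}
\item[(i)] $h_1,\dots,h_s$ coincide on $x_1,\dots,x_s$ and assign $s$ distinct codes to these instances, and
\item[(ii)] the codes $h_1(x_0),\dots,h_s(x_0)$ are distinct.
\end{enumerate}
The \emph{fan number} $s(\cH)$ is the supremum of all $s$ for which an $s$-fan exists.
It is at most the largest number of codes used by a single representation.
Thus, it is finite for every class with finite range, and also for quantizers with a bounded number of cells and arbitrary codebooks.

\begin{thm}[Range-free bounds for frozen ERM]\label{thm:frozen}
Let $k=\max\{D(\cH),s(\cH)\}$.
\begin{enumerate}
\item[(a)] Suppose that $k<\infty$ and $\VC(\cF)\le d$, where $d\ge2$. In every environment, every frozen ERM has excess risk at most
\begin{equation}\label{eq:frozen}
C_d\sqrt{\frac{k^d\log^{d+1}(2kT)}{T}}+C\sqrt{\frac dn}.
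\end{equation}
\item[(b)] Suppose that $k=\infty$. For all $n$ and $T$, there are a class $\cF$ with $\VC(\cF)\le2$, an environment, and a frozen ERM with excess risk at least $1/16$.
\end{enumerate}
\end{thm}

A class on $k$ instances has fixed-head dimension and fan number at most $k$.
By Theorem~\ref{thm:frozen-lower}(b), no frozen learner can improve on the first term of~\eqref{eq:frozen} in the worst case, except by logarithms and factors depending on $d$.
Theorem~\ref{thm:frozen} also shows that, if frozen ERM succeeds uniformly over head classes of VC dimension two, it does so for every fixed VC dimension.

\section{Conclusions}\label{sec:conclusions}

We determined how far the dependence on the range in the bounds of~\cite{hd} can be removed.
If the representation may be refitted, a finite fixed-head dimension is necessary and sufficient, and the worst-case cost of the representation per task decays as $T^{-1/d}$.
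If it is frozen, the factor $\log N$ is unavoidable in general, and ERM has a range-free bound exactly when the fan number is finite as well.

Our lower bounds use specially constructed heads, and structured heads such as halfspaces can behave better~\cite{ali}.
Some gaps also remain.
We do not know whether the logarithm in~\eqref{eq:main} is needed when $T$ is close to $D^d$, and we have not determined the exact exponent for $T<D^{d/2}$.
Finally, Theorem~\ref{thm:frozen}(b) concerns ERM, and we leave open the corresponding characterization for the best frozen learner.

\appendix
\section{Proofs}\label{app:proofs}

Section~\ref{app:lemmas} contains the auxiliary results.
Sections~\ref{app:dimension}--\ref{app:frozen} then prove the statements of the main text in order.

\paragraph{Notation summary.}
For real $u\ge0$, let $\Phi_u(m)=\sum_{j\le u}\binom mj$.
Distances between binary vectors are Hamming distances.
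Evaluating $\cH$ on a list of $m$ instances, possibly with repetitions, gives a subset of $\cV^m$.
This increases neither the fixed-head dimension nor the fan number.
We write $h_p$ for the code at position $p\in[m]$.
The \emph{partition} of $h$ groups together the positions with equal codes, and its parts are called \emph{cells}.
A \emph{random head} assigns independent fair bits to the finitely many codes under consideration.

\subsection{Useful Lemmas}\label{app:lemmas}

\begin{lem}[Standard facts]\label{lem:standard}
Let $A\subseteq\{0,1\}^m$ have VC dimension at most $d$, where $d\ge1$.
\begin{enumerate}
\item[(a)] We have $|A|\le\Phi_d(m)\le(2m)^d$. Moreover, $\Phi_u(m)\le(em/u)^u$ for $0<u\le m$, and
\[
\Phi_{m/32}(m)\le2^{0.21m},\qquad\Phi_{m/4}(m)\le2^{0.82m}.
\]
\item[(b)] If all pairwise distances in $A$ are at least $\delta\in(0,m]$, then $|A|\le(30m/\delta)^d$.
\item[(c)] Consider $m$ independent, not necessarily identically distributed, labeled examples. Over a class of classifiers with VC dimension at most $d$, the largest absolute difference between the average error and its mean has expectation at most $C\sqrt{d/m}$.
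\item[(d)] If the KL divergence between two distributions is at most $\kappa$, every test between them has average error probability at least $(1-\sqrt{\kappa/2})/2$. For $0\le\gamma\le1/4$, the KL divergence between $\mathrm{Bern}(\frac12+\gamma)$ and $\mathrm{Bern}(\frac12-\gamma)$ is at most $16\gamma^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is the Sauer--Shelah lemma with the usual estimates for binomial sums.
Part (b) follows from the bound $e(d+1)(2em/\delta)^d$ of~\cite{haussler}, since $e(d+1)\le(2e)^d$.
Part (c) follows from symmetrization, Dudley's entropy integral, and (b); see~\cite[Chs.~4--5]{wain}.
Part (d) follows from Pinsker's inequality and $2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$.
\end{proof}

The next two lemmas describe the structure of classes with finite fixed-head dimension.

\begin{lem}[Few partitions]\label{lem:partitions}
If $\cH\subseteq\cV^m$ and $D(\cH)\le D$, the members of $\cH$ have at most $(2m)^{CD}$ distinct partitions.
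\end{lem}
\begin{proof}
The partition of $h$ is determined by the set $\{(p,p'):h_p\ne h_{p'}\}$.
By Lemma~\ref{lem:standard}(a), it suffices to show that the family of these sets has VC dimension at most $CD$.

Suppose that it shatters $v\ge D$ pairs.
For each subset $S$ of these pairs, fix $h^S\in\cH$ that has unequal codes on exactly the pairs in $S$.
Draw three independent random heads.
Call a pair \emph{detected} for $h^S$ if at least one of the heads distinguishes its two codes.
Only pairs in $S$ can be detected, and each of them is missed with probability $1/8$.
By Markov's inequality, at most $v/4$ pairs are missed with probability at least $1/2$.
Hence, for some fixed choice of the three heads, at least $2^{v-1}$ of the sets $S$ lie within distance $v/4$ of their detected sets.

A detected set is determined by the three binary vectors that the heads produce on at most $2v$ positions.
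Therefore,
\[
2^{v-1}\le\Phi_D(2v)^3\,\Phi_{v/4}(v)\le(2ev/D)^{3D}\,2^{0.82v},
\]
which implies that $v\le CD$.
\end{proof}

Given $r\ge1$, we call a position \emph{light} for $h$ if its cell has at most $m/r$ elements, and \emph{heavy} otherwise.
The heavy positions make up fewer than $r$ cells.

\begin{lem}[Covering the light positions]\label{lem:light}
There is a universal integer $C_1$ such that the following holds with $r=C_1D$.
If $\cH\subseteq\cV^m$ and $D(\cH)\le D$, there is a set $\cH_0\subseteq\cH$ with $|\cH_0|\le C^D$ such that every $h\in\cH$ agrees with some $h^0\in\cH_0$ on all but at most $m/32$ of the positions that are light for $h$.
\end{lem}
\begin{proof}
Suppose that $h$ differs from $h'$ on more than $m/32$ positions that are light for $h$.
We first show that a random head $g$ satisfies
\begin{equation}\label{eq:separate}
\Pr\bigl[\mathrm{dist}(g\circ h,g\circ h')<m/512\bigr]\le e^{-r/2048}.
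\end{equation}
If each code is placed in a set $A$ independently with probability $1/2$, each of these positions satisfies $h_p\in A$ and $h'_p\notin A$ with probability $1/4$.
We can thus fix $A$ so that these conditions hold on a set $B$ of at least $m/128$ light positions.
Condition on the values of $g$ outside $A$.
For $v\in A$, let
\[
Y_v=\bigl|\{p\in B:h_p=v,\ g(v)\ne g(h'_p)\}\bigr|.
\]
These variables are conditionally independent and take values in $[0,m/r]$.
Their sum $Y$ is at most $\mathrm{dist}(g\circ h,g\circ h')$ and has conditional mean $\mu=|B|/2\ge m/256$.
The Chernoff bound gives $\Pr[Y\le\mu/2]\le\exp(-\mu r/(8m))$, which proves~\eqref{eq:separate}.

Let $J=(30\cdot512)^D$, and choose $C_1$ so that $(J+1)^2e^{-C_1D/2048}<1$ for all $D\ge1$.
Build $\cH_0$ by repeatedly adding a representation for which the conclusion of the lemma does not yet hold.
Suppose that $J+1$ representations are added.
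Then~\eqref{eq:separate} applies to each pair, with the later one in the role of $h$.
By the union bound, some head maps them to $J+1$ vectors with pairwise distances at least $m/512$.
These vectors have VC dimension at most $D$, contradicting Lemma~\ref{lem:standard}(b).
Hence, the process stops with $|\cH_0|\le J$.
\end{proof}

The last lemma is a version of the spanning tree and counting arguments of~\cite{cw,amy}.

\begin{lem}[Nets and short paths]\label{lem:nets}
Let $d\ge2$ and $r,\ell\ge1$ be integers.
There is a collection $\cQ$ of subsets of $\{0,1\}^r$ with
\begin{equation}\label{eq:nets}
\log|\cQ|\le\bigl(\ell+61r\ell^{1-1/d}\bigr)\log(e\ell)
\end{equation}
such that every nonempty $A\subseteq\{0,1\}^r$ with $\VC(A)\le d$ has the following properties.
\begin{enumerate}
\item[(a)] It has a subset $A'\in\cQ$ of size $\min\{\ell,|A|\}$ such that every point of $A$ is within distance $30r\ell^{-1/d}$ of $A'$. In particular, $A\in\cQ$ if $|A|\le\ell$.
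\item[(b)] It can be ordered so that the distances between consecutive points sum to at most $120r|A|^{1-1/d}$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose any $v_1\in A$, and let $v_{j+1}$ be a point of $A$ farthest from $\{v_1,\dots,v_j\}$.
Points are repeated once $A$ is exhausted.
If this farthest distance is $\delta_j$, then $v_1,\dots,v_{j+1}$ have pairwise distances at least $\delta_j$.
Lemma~\ref{lem:standard}(b) gives $\delta_j\le\rho_j:=30rj^{-1/d}$.
Since $d\ge2$, we have $\sum_{j\le\ell}\rho_j\le60r\ell^{1-1/d}$.

Let $\cQ$ consist of the sets $\{v_1,\dots,v_\ell\}$ arising from all sequences in which each $v_{j+1}$ is within distance $\rho_j$ of an earlier point.
Then (a) holds.
There are at most $2^r\prod_{j<\ell}j\,\Phi_{\rho_j}(r)$ such sequences.
Furthermore, $\log\Phi_{\rho_j}(r)\le\rho_j\log(e\ell)$.
This follows from Lemma~\ref{lem:standard}(a) if $\rho_j\le r$, and from $\Phi_{\rho_j}(r)=2^r$ otherwise.
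Summing over $j$ gives~\eqref{eq:nets}.

For (b), join each of $v_2,\dots,v_{|A|}$ to a nearest earlier point.
The resulting tree has total length at most $60r|A|^{1-1/d}$, and a depth-first ordering at most doubles this length.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dimension}}\label{app:dimension}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We begin with the lower bounds.
The identity representation on $[d]$, together with all binary heads, has $V_T=dT$.
Next, let $\mathcal M$ be the set of admissible matrices with $D$ columns and any positive number of rows, and let $\cV=\mathcal M\times[D]$.
Define $f_0(M,j)=M_{1j}$.
For each row $i$ of each $M\in\mathcal M$, let the head $f_{M,i}$ equal that row on the block $\{M\}\times[D]$ and equal $f_0$ elsewhere.
Let $\cF$ consist of these heads.

If $\cF$ shatters a set, some head disagrees with $f_0$ on the whole set, so the set lies in one block $\{M\}\times[D]$.
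On this block, every head is a row of $M$.
Hence, $\VC(\cF)\le d$.
For the representation $h_M(j)=(M,j)$, we have $f_{M,i}(h_M(j))=M_{ij}$.
Every free set is therefore shattered, and $V_T(\cV^{[D]},\cF)\ge z(T,D,d)$.

For the upper bound, let $(i_1,x_1),\dots,(i_m,x_m)$ be shattered, and evaluate $\cH$ on $x_1,\dots,x_m$.
Take $r=C_1D$ and $\cH_0$ from Lemma~\ref{lem:light}, and let $z'=z(T,r,d)$.
The part of a free set that lies in a block of $D$ columns is free for that block.
Thus, $z'\le C_1z(T,D,d)$.

Every $y\in\{0,1\}^m$ can be written as $y_p=f_{i_p}(h_p)$.
Fix one such expression for each $y$, and group the vectors $y$ by the partition of $h$ and by the element $h^0\in\cH_0$ assigned to $h$.
By Lemmas~\ref{lem:partitions} and~\ref{lem:light}, there are at most $(2m)^{CD}$ groups.
Within a group, the light positions and the heavy cells are fixed.
We count the possibilities for the two parts of $y$ separately.

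\emph{Light positions.}
Here, $y$ is within distance $m/32$ of the vector $(f_{i_p}(h^0_p))_p$.
As the heads vary, these vectors form a class of VC dimension at most $dT$, since a shattered set contains at most $d$ positions from each task.
This leaves at most $\Phi_{dT}(m)\Phi_{m/32}(m)$ possibilities.

\emph{Heavy positions.}
Number the heavy cells by distinct elements of $[r]$, and let $j(p)$ be the number of the cell containing $p$.
Let $M_{ij}$ be the value of $f_i$ on the code of cell $j$, and fill the unused columns with zeros.
Then $M$ is admissible, and $y_p=M_{i_p,j(p)}$.
As $M$ ranges over admissible matrices, the vectors $(M_{i_p,j(p)})_p$ form a class of VC dimension at most $z'$.
Indeed, the positions in a shattered set must correspond to distinct entries, and these entries form a free set.
This leaves at most $\Phi_{z'}(m)$ possibilities.

Altogether,
\[
2^m\le(2m)^{CD}\,\Phi_{dT}(m)\,\Phi_{m/32}(m)\,\Phi_{z'}(m).
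\]
If $m<32\max\{dT,z'\}$, we are done.
Otherwise, the last three factors have product at most $2^{0.63m}$.
It follows that $m\le CD\log(2m)$, and hence that $m\le CD\log(2D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
For the upper bounds, let $E$ be a free set of size $m$.
The admissible matrices then have $2^m$ distinct restrictions to $E$.

\emph{Proof of~\eqref{eq:up1}.}
Apply Lemma~\ref{lem:nets} with $r=D$ and $\ell=\lceil T/\log(eT)\rceil$.
Since $\ell\le\min\{T,2T/\log(eT)\}$,
\[
\log|\cQ|\le C(T+u),\qquad\text{where }u=30DT^{1-1/d}\log^{1/d}(eT).
\]
Given an admissible matrix with row set $A$, replace each row by a nearest point of $A'$.
This changes at most $30TD\ell^{-1/d}\le u$ entries.
For a fixed $A'$, the matrices with all rows in $A'$ induce a class of VC dimension at most $dT$ on $E$.
Hence,
\[
2^m\le|\cQ|\,\Phi_{dT}(m)\,\Phi_u(m).
\]
Either $m<32\max\{dT,u\}$, or $0.58m\le\log_2|\cQ|$.
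Both cases give~\eqref{eq:up1}.

\emph{Proof of~\eqref{eq:up2}.}
Let $t=2^{d+1}$.
The set $E$ contains no full submatrix with $t$ rows and $d+1$ columns, because such a submatrix could be filled with all binary patterns.
As in~\cite{kst}, it follows that within any $w$ rows, at most $d\binom wt\le dw^t$ columns contain $t$ or more elements of $E$.

Set $w=\lceil\log^2(eT)\rceil$ and $\ell=\lceil T/w\rceil$, and apply Lemma~\ref{lem:nets} with $r=D$.
Order the rows of an admissible matrix as in part (b) of the lemma, keeping equal rows adjacent.
Cut this ordering into $\ell$ segments of at most $w$ rows, and replace each row by the first row of its segment.
Within a segment, only the nonconstant columns are affected.
Summed over the segments, the number of these columns is at most $120DT^{1-1/d}$.
By the previous paragraph, the number of entries of $E$ that change is at most
\[
u'=120\,tDT^{1-1/d}+\ell dw^{t+1}.
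\]
The new matrix is admissible and has at most $\ell$ distinct rows, so its row set belongs to $\cQ$.
Therefore,
\[
2^m\le|\cQ|\,\ell^T\,\Phi_{u'}(m),
\]
and $m\le C(u'+\log|\cQ|+T\log T)$.
Since $d\ge2$, we have $\ell^{1-1/d}\le T^{1-1/d}/\log(eT)+1$ and $\log(eT)\le2T^{1-1/d}$.
Thus, \eqref{eq:nets} gives $\log|\cQ|\le T\log(eT)+CDT^{1-1/d}$, and~\eqref{eq:up2} follows.

\emph{Proof of~\eqref{eq:low1}.}
Let $q$ be a power of two with $T^{1/d}<q\le2T^{1/d}$.
Since $D\le T^{2/d}<q^2$, there is a set $A\subseteq\mathbb F_q$ of size $\lfloor D/q\rfloor$.
Identify $A\times\mathbb F_q$ with a subset of the columns.
As $T<q^d$, we can assign distinct polynomials $P_i$ over $\mathbb F_q$, of degree less than $d$, to the rows.
Let
\[
E=\bigl\{\bigl(i,(a,P_i(a))\bigr):i\in[T],\ a\in A\bigr\}.
\]
Fill $E$ arbitrarily, and set all other entries to zero.
If $d+1$ columns were shattered, one row would have ones in all of them, and another row would have ones in exactly $d$ of them.
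Two distinct polynomials of degree less than $d$ would then agree at $d$ points, which is impossible.
Hence, $E$ is free.
A single full column is also free, so
\[
z\ge T\max\{1,\lfloor D/q\rfloor\}\ge\frac{TD}{2q}\ge\tfrac14DT^{1-1/d}.
\]

\emph{Proof of~\eqref{eq:low2}.}
We use a simplified form of the random construction in~\cite{amy}.
Include each entry in $E$ independently with probability $p=\frac12T^{-1/(d-3)}$.
Suppose that some filling of $E$, completed by zeros, shatters a set $B$ of $d+1$ columns.
This set has $b=\binom{d+1}3$ subsets $A$ of size $d-2$, and there must be distinct rows $i_A$ with $\{i_A\}\times A\subseteq E$.
The probability that such a configuration exists is at most
\[
D^{d+1}(Tp^{d-2})^b\le4^{-b}D^{d+1}T^{-b/(d-3)}<\tfrac12.
\]
Here, we used $T\ge D$ and $b\ge(d+1)(d-3)$, which holds because $d^2-7d+18>0$.
A binomial variable is at least the integer part of its mean with probability at least $1/2$.
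Hence, there is a free set of size at least $\max\{1,\lfloor pDT\rfloor\}\ge pDT/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
The case $V_T=0$ is trivial, so assume that $V_T\ge1$.
Removing the least used task index from a shattered set shows that
\begin{equation}\label{eq:monotone}
\frac{V_{T+1}}{T+1}\le\frac{V_T}{T}.
\end{equation}
For the upper bound, let $U$ be the meta-training data.
The base learner lists the $T+1$ data sets in uniformly random order.
Using a fixed rule, it minimizes the total training loss over $(h,f_1,\dots,f_{T+1})$, and it returns the classifier fitted to the new task.
The position of the new task is uniform and independent of the reordered list of tasks and data.
Hence, $\E L_\tau(W)$ is the expected average risk of the $T+1$ fitted classifiers.
Applying Lemma~\ref{lem:standard}(c) conditionally on the tasks, we get
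\[
\E L_\tau(W)\le\E\inf_{h}\frac1{T+1}\sum_{i=1}^{T+1}R_{\tau_i}(h)+C\sqrt{\frac{V_{T+1}}{n(T+1)}}\le L^*+C\sqrt{\frac{V_T}{nT}}.
\]

For the lower bound, let $E\subseteq[T]\times\cX$ be a shattered set of size $V=\min\{V_T,nT\}$.
Let $E_i=\{x:(i,x)\in E\}$ and $\gamma=\frac18\sqrt{V/(nT)}$.
For $\sigma\in\{0,1\}^E$, define an environment that selects task type $i$ with probability $|E_i|/V$.
In this task, $x$ is uniform on $E_i$, and the label equals $\sigma_{ix}$ with probability $\frac12+\gamma$.
Since $E$ is shattered, $L^*=\frac12-\gamma$, and the excess risk equals
\[
\frac{2\gamma}{V}\sum_{(i,x)\in E}\Pr\bigl[W(x)\ne\sigma_{ix}\mid\text{the new task has type }i\bigr].
\]
Reveal all task types to the learner.
Given that the new task has type $i$, the KL divergence between the laws of the data before and after flipping $\sigma_{ix}$ is at most $16\gamma^2(nT/V+n/|E_i|)$.
The average of this quantity over $E$ is at most $32\gamma^2nT/V=1/2$.
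By Lemma~\ref{lem:standard}(d) and Jensen's inequality, the error probability averaged over $\sigma$ and $(i,x)$ is at least $1/4$.
Thus, the excess risk is at least $\gamma/2$ for some $\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bounds follow from Proposition~\ref{prop:risk}, \eqref{eq:reduction}, \eqref{eq:low1}, and~\eqref{eq:low2}.
If $T\ge\log^2D$, which is the case when $T\ge D^{d/2}$, then $D\log(2D)\le2D\sqrt T\le2DT^{1-1/d}$.
The upper bound now follows from Proposition~\ref{prop:risk}, \eqref{eq:reduction}, and~\eqref{eq:up1}.
Finally, if $T\le D^{d-\eta}$, then $DT^{-1/d}\ge T^{1/(d-\eta)-1/d}$.
Up to a constant depending on $d$ and $\eta$, this exceeds $\log^{C_d}(eT)$.
Using~\eqref{eq:up2} in place of~\eqref{eq:up1} then removes the logarithm.
\end{proof}

\subsection{Proofs for Section~\ref{sec:frozen}}\label{app:frozen}

\begin{proof}[Proof of Theorem~\ref{thm:frozen-lower}]
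In both parts, we construct representations $h_\sigma$ indexed by $\sigma\in\{0,1\}^J$ and tasks indexed by $(u,y)\in[J]\times\{0,1\}$ such that
\begin{equation}\label{eq:gadget}
R_{(u,y)}(h_\sigma)=\frac1d\,1\{\sigma_u\ne y\},
\end{equation}
with $d=2$ in part (a).
Each task is uniform on $d$ instances and always has label $1$.
Each head is the indicator of at most $d$ codes, so $\VC(\cF)\le d$.

For (a), let $\Lambda=[b]\times\{0,1\}$, and take the disjoint unions $\cX=[a]\sqcup\Lambda$ and $\cV=\{0,1\}^b\sqcup\Lambda$.
Let $J=ab$, and view $\sigma$ as an $a\times b$ matrix.
The representation $h_\sigma$ maps $j\in[a]$ to row $j$ of $\sigma$ and is the identity on $\Lambda$.
Thus, $d_N=D(\cH)=a$ and $N=2^b+2b\le4^b$.
The heads are the indicators of the sets $\{v,(t,v_t)\}$ for $v\in\{0,1\}^b$ and $t\in[b]$.
For $u=(j,t)$, task $(u,y)$ is supported on $\{j,(t,y)\}$.
Some head accepts the codes of both instances if and only if $\sigma_{jt}=y$, and some head always accepts one of them.
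This gives~\eqref{eq:gadget}, with $J\ge\frac12d_N\log_2N$.

For (b), let $\cX=[k]$ and $J=\lfloor\binom kd/2\rfloor\ge\binom kd/3$.
Choose $2J$ distinct $d$-element sets $B_{u,y}\subseteq[k]$ as the supports of the tasks, and let $h_\sigma(x)=(\sigma,x)$.
The heads are the indicators of the sets $\{\sigma\}\times B_{u,\sigma_u}$ and of all sets of $d-1$ codes.
Again, \eqref{eq:gadget} holds.

Now, let $\gamma=\frac18\min\{1,\sqrt{J/T}\}$.
For $\theta\in\{0,1\}^J$, consider the environment in which $u$ is uniform and $y=\theta_u$ with probability $\frac12+\gamma$.
By~\eqref{eq:gadget},
\[
R(h_\sigma)-L^*=\frac{2\gamma}{dJ}\,\mathrm{dist}(\sigma,\theta).
\]
Even if the training tasks are revealed, flipping one bit of $\theta$ gives a KL divergence of at most $16\gamma^2T/J\le1/4$ between the laws of the meta-training data.
By Lemma~\ref{lem:standard}(d), for uniformly random $\theta$, each bit of the output $\sigma$ is wrong with probability at least $1/4$.
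A frozen learner satisfies $\E L_\tau(W)\ge\E R(U)$, so its excess risk is at least $\gamma/(2d)$ for some $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
We prove (a) in two steps.
Let $\Gamma(m)$ be the largest number of distinct sets $\cF\circ h\subseteq\{0,1\}^m$ that the representations induce on a list of $m$ instances.
The first step is to show that
\begin{equation}\label{eq:traces}
\log\Gamma(m)\le C_dk^d\log^{d+1}(2km).
\end{equation}
Fix the list, and let $K=(2m)^k$ and $\omega=4\log_2K$.
Every head maps $\cH$ to at most $K$ binary vectors.
For $h,h'\in\cH$, form the graph whose edges are the pairs $\{h_p,h'_p\}$ with $h_p\ne h'_p$, and whose vertices are the endpoints of these edges.
Let $\nu(h,h')$ be the number of vertices.
The graph has at most $\nu(h,h')/2$ components, and $g\circ h=g\circ h'$ holds exactly when $g$ is constant on each component.
For a random head, this has probability at most $2^{-\nu(h,h')/2}$.

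Suppose that $K+1$ representations pairwise satisfy $\nu>\omega$.
Each pair then collides with probability less than $K^{-2}$.
Since $\binom{K+1}2\le K^2$, some head maps them to $K+1$ distinct vectors, which is impossible.
Taking a maximal such family, we find at most $K$ centers such that every $h$ has a center $h^0$ with $\nu(h,h^0)\le\omega$.

Group the representations by their center and by the partition of the concatenation $(h,h^0)\in\cV^{2m}$.
Appending a fixed vector does not change the fixed-head dimension.
By Lemma~\ref{lem:partitions}, there are thus at most $K(4m)^{Ck}$ groups.
The members of a group have the same partition and the same agreement set $A=\{p:h_p=h^0_p\}$, and each uses at most $\omega$ codes outside $A$.
There are two cases.
\begin{itemize}
\item Suppose that $h^0$ uses more than $k$ codes on $A$.
At each position outside $A$, the members of the group take at most $k$ values, since there is no $(k+1)$-fan.
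A member is determined by its codes on the at most $\omega$ cells that meet the complement of $A$.
The group therefore has at most $k^\omega$ members.
\item Otherwise, the common partition has $r\le k+\omega$ cells.
Then $\cF\circ h$ is determined by a subset of $\{0,1\}^r$ with VC dimension at most $d$, which has at most $\ell=(2r)^d$ elements.
By Lemma~\ref{lem:nets}(a), there are at most $\exp(C_dr^d\log(2r))$ such subsets.
\end{itemize}
Since $k+\omega\le Ck\log(2m)$, this proves~\eqref{eq:traces}.

The second step is a uniform deviation bound.
For $j\le n$, let $\widehat R_j(h)$ be the average, over the $T$ tasks, of the smallest training loss of $\cF\circ h$ on the first $j$ samples of the task.
Let $\Delta_j=\E\sup_h|\widehat R_j(h)-R(h)|$.
For each $h$, the $T$ terms of this average are i.i.d.\ and lie in $[0,1]$.
Given the data, the vector of these terms takes at most $\Gamma(jT)$ values as $h$ varies.
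Also, $|\E\widehat R_j(h)-R(h)|\le C\sqrt{d/j}$ by Lemma~\ref{lem:standard}(c).
Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give
\begin{equation}\label{eq:delta}
\Delta_j\le2\sqrt{\frac{2\log(2\Gamma(jT))}{T}}+C\sqrt{\frac dj}.
\end{equation}
If $n\le T$, then~\eqref{eq:traces} and~\eqref{eq:delta} bound $\Delta_n$ by an expression of the form~\eqref{eq:frozen}.

If $n>T$, compare both $\widehat R_n(h)$ and $\widehat R_T(h)$ with $\frac1T\sum_iR_{\tau_i}(h)$.
Applying Lemma~\ref{lem:standard}(c) to the composite class, conditionally on the tasks, and using~\eqref{eq:monotone}, we obtain
\[
\Delta_n\le\Delta_T+C\sqrt{(V_1+1)/T}.
\]
Theorem~\ref{thm:reduction} and $z(1,k,d)\le k$ give $V_1\le C(d+k\log(2k))$.
So $\Delta_n$ is again bounded by an expression of the form~\eqref{eq:frozen}.

A frozen ERM minimizes $\widehat R_n$, and hence $\E R(U)-L^*\le2\Delta_n$.
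Since $U$ is independent of the new task and its data, Lemma~\ref{lem:standard}(c) gives $\E L_\tau(W)\le\E R(U)+C\sqrt{d/n}$.
This proves (a).

We now prove (b).
If $D(\cH)=\infty$, choose $g$ with $\VC(g\circ\cH)\ge nT$, let $\cF=\{g\}$, and apply the lower bound construction of Proposition~\ref{prop:risk}.
Otherwise, take an $s$-fan with $s=2^{2T}+2T$, and let $a_1,\dots,a_{2T}$ be the common codes of $x_1,\dots,x_{2T}$.
For each $B\subseteq[2T]$, choose a member $h_B$ of the fan so that the codes $v_B=h_B(x_0)$ differ from each other and from all the $a_t$.
Let $\cF$ consist of the indicators of the sets $\{v_B,a_t\}$ with $t\in B$.
Then $\VC(\cF)\le2$.

Let task $t$ be uniform on $\{x_0,x_t\}$ with label $1$, and let the environment be uniform on $t\in[2T]$.
The representation $h_{[2T]}$ shows that $L^*=0$.
Let $B$ be the set of $t\in[2T]$ for which $x_t$ occurs in the meta-training data, or let $B=\{1\}$ if there is no such $t$.
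Then $|B|\le T$, and $h_B$ has zero training loss, so a frozen ERM may output it.
For $t\notin B$, no head accepts both $v_B$ and $a_t$, and thus $R_t(h_B)\ge1/2$.
The excess risk is therefore at least $1/4$.
\end{proof}

\end{document}
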